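# Joint Asymptotic Normality of Sequential Density Estimators at a Growing Number of Points

Claude

*Autonomous unpublished manuscript*

**Summary.** Isogai proved that a recursive kernel density estimator with a random sample size is asymptotically normal at one point. We prove joint normality at $m$ points, where $m$ may grow, under his smoothness assumptions and $m$-point versions of his bandwidth conditions. His condition on the sample size already gives a normal approximation that is uniform over all ellipsoids. Uniformity over all convex sets holds if any fixed initial fraction of the data predicts the sample size with relative error $o_P(m^{-1/2})$. For polyhedra with $k$ faces the order is $1/\min\{1+\log k,\sqrt m\}$. These orders are best possible in the worst case. For a family of undersmoothed Wolverton–Wagner estimators at well separated points, the theorem covers all $m=o(nh_n^p)$, and for convex sets this $o$ cannot be replaced by $O$.

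## §1. Introduction

Consider independent random vectors $X_1,X_2,\dots$ in $\mathbb R^p$ with a common density $f$, and positive integer-valued random variables $N(t)$, $t>0$, on the same probability space. Recursive estimators suit data that arrive one at a time, and the size of such a sample often depends on the data. We study the sequential estimator $f_{N(t)}$, where

$$f_n(x)=\sum_{j=1}^n a_j\beta_{jn}K_j(x,X_j)+\beta_{0n}K(x),\tag{1.1}$$

$$K_j(x,y)=h_j^{-p}K\Big(\frac{x-y}{h_j}\Big),\qquad a_j=\frac aj,\qquad \beta_{jn}=\prod_{i=j+1}^n(1-a_i),\tag{1.2}$$

and $a\in(0,1]$ is fixed. The choice $a=1$ gives the Wolverton–Wagner estimator.

Carroll [8] and Stute [18] obtained asymptotic normality of stopped kernel estimators when $N(t)/\tau(t)$ tends to a constant for some nonrandom $\tau(t)\to\infty$. Isogai [12], following Blum, Hanson and Rosenblatt [5], proved it for (1.1) at a fixed point under

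**Condition A.** $N(t)/\tau(t)\to\theta$ in probability for some random variable $\theta>0$.

Fotopoulos [11] gave rates at one point, and Mokkadem, Pelletier and Slaoui [16] treated more general recursions with nonrandom sample size. General random-index theorems for a sequence in a fixed space are in [1] and [4]. The closest work on many points is that of Xu and Martinsek [20]. They noted that the maximal deviation on an interval violates Anscombe's condition, and obtained a sequential band from a convergence rate for their stopping rule.

We approximate the joint law of the errors at $m=m(t)$ points. Under Conditions K, H and S of §2, the relative precision required of $N(t)$ depends on the shape of the sets as follows.

| Sets in $\mathbb R^m$ | Relative precision |
|---|---|
| ellipsoids | $o(1)$, so Condition A suffices |
| polyhedra with at most $k$ faces | $o(1/\min\{1+\log k,\sqrt m\})$ |
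| all closed convex sets | $o(m^{-1/2})$ |

Theorem 1 proves sufficiency, and its case $m=1$ contains the theorem of [12]. Theorem 2 shows that no entry can be relaxed.

A second question is how large $m$ may be. Even for a fixed sample size, the convex-set bound of Bentkus [3] requires $m^{5/2}=o(nh_n^p)$ here. That of Fang and Koike [10] requires $m^{3/2}=o(nh_n^p)$ up to logarithms. Lemma 2 below is a central limit theorem that reaches $m=o(nh_n^p)$ in Example (c) of §2. Theorem 3 shows that this range is exact there for nonnegative kernels.

The results are stated in §2, applied to stopping rules in §3, and proved in §4.

## §2. Main results

Throughout, $f$ has bounded continuous second partial derivatives, and $\tau=\tau(t)\to\infty$ is nonrandom.

**Condition K.** $K$ is a bounded Borel function with $\int |u|^2|K(u)|\,du<\infty$, $\int K=1$ and $\int uK(u)\,du=0$.

**Condition H.** The sequence $h_n>0$ is nonincreasing and tends to $0$, and

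- (H1) $nh_n^p\to\infty$;
- (H2) $n^{1-2a}h_n^p\to0$;
- (H3) $n^{1-2a}h_n^p\sum_{j\le n}j^{2a-2}h_j^{-p}\to\beta\in(0,\infty)$;
- (H5) $(n^{1-2a}h_n^p)^{1/2}\sum_{j\le n}j^{a-1}h_j^2\to0$.

These are among the assumptions of [12], whose numbering we keep. Put

$$w_j=\frac{a_j}{\beta_{1j}},\qquad q_j=w_j^2h_j^{-p}\!\int\! K^2,\qquad Q_n=\sum_{j\le n}q_j,\qquad \sigma_n=\beta_{1n}\sqrt{Q_n}.$$

The sequence $n^a\beta_{1n}$ has a positive limit, so (H2) and (H3) give

$$Q_n\to\infty,\qquad nq_n/Q_n\to1/\beta,\qquad nh_n^p\sigma_n^2\to a^2\beta\!\int\! K^2.\tag{2.1}$$

For each $t$ choose points $x_1,\dots,x_m$. Both $m$ and the points may depend on $t$. The standardized error vector is

$$T_n=\bigg(\frac{f_n(x_i)-f(x_i)}{\sigma_n\sqrt{f(x_i)}}\bigg)_{i\le m}.$$

To measure how much the kernels at these points overlap, let $R(z)=\sup_{|y|\ge z}\int|K(u)K(u+y)|\,du$ and

$$\omega_j=\sup_y\sum_iK\Big(\frac{x_i-y}{h_j}\Big)^2,\qquad d_j=\sqrt m\,h_j+mh_j^p+\Big\{\sum_{i\ne l}R\Big(\frac{|x_i-x_l|}{h_j}\Big)^2\Big\}^{1/2}.$$

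**Condition S.** $\inf_{t,i}f(x_i)>0$, and for every $B>0$, with $n=\lceil B\tau\rceil$ and $t\to\infty$,

- (S1) $mQ_n^{-1}\max_{j\le n}q_j\omega_jh_j^{-p}\to0$;
- (S2) $Q_n^{-1}\sum_{j\le n}q_jd_j\to0$;
- (S3) $(m/Q_n)^{1/2}\sum_{j\le n}w_jh_j^2\to0$.

These control the single summands, the covariance matrix and the bias. The term $j=n$ in (S1) forces $m=o(nh_n^p)$.

**Examples for Condition S** (verified in §4.1). Call the points *separated* if $|x_i-x_l|\ge c_0m^{-1/p}$ for $i\ne l$, with $c_0>0$ fixed. Assume $\inf f(x_i)>0$.

(a) For a fixed finite set of distinct points, S follows from K and H.

(b) Let $h_n=n^{-r/p}$ with $\max\{p/(p+4),1-2a\}<r<1$. There is $c_1=c_1(a,r,p)>0$ such that S holds for separated points with $m\le\tau^{c_1}$.

(c) Let $a=1$, let $K$ have bounded support, and let $h_n=n^{-r/p}$ with $\max\{2/3,p/(p+2)\}<r<1$. For separated points, S holds if and only if $m=o(\tau^{1-r})$.

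**Definition 1.** The pair $(\mathcal C,\Lambda)$ denotes either of the following.

1. $\mathcal C$ consists of the sets $\{y\in\mathbb R^m:\langle y,Dy\rangle+\langle z,y\rangle\le b\}$ with $D$ positive semidefinite, and $\Lambda=1$. This class contains all ellipsoids and half-spaces.
2. $\mathcal C$ consists of the intersections of at most $k=k(t)\in\{1,2,\dots,\infty\}$ closed half-spaces, and $\Lambda=\min\{1+\log k,\sqrt m\}$. For $k=\infty$ these are all closed convex sets, and $\Lambda=\sqrt m$.

**Definition 2.** Let $(\mathcal F_n)$ be a filtration such that $X_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. The family $N(t)$ satisfies **Condition A($\Lambda$)** if $N/\tau$ and $\tau/N$ are bounded in probability as $t\to\infty$, and for every $\kappa>0$ there are $\mathcal F_{\lceil\kappa\tau\rceil}$-measurable variables $\widehat N(t)$ with

$$\Lambda\,(N-\widehat N)/\tau\to0\quad\text{in probability}.\tag{2.2}$$

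**Remark 1.** Condition A implies A(1), as shown in §3. In Definition 2, $N(t)$ need not be a stopping time and $N/\tau$ need not converge.

Write $\Phi_m$ for the standard normal law on $\mathbb R^m$.

**Theorem 1.** *Under Conditions K, H, S and A($\Lambda$),*

$$\sup_{A\in\mathcal C}\big|P(T_{N(t)}\in A)-\Phi_m(A)\big|\to0\qquad(t\to\infty).\tag{2.3}$$

**Remark 2.** Take one fixed point $x$ with $f(x)>0$. By Example (a), Remark 1 and (2.1), Theorem 1 shows under Condition A that $(Nh_N^p)^{1/2}(f_N(x)-f(x))$ is asymptotically normal with mean $0$ and variance $a^2\beta f(x)\int K^2$. This is the theorem of [12].

**Theorem 2.** *Assume K, H and S, and let $\delta(t)>0$. Then (2.3) holds for every family of stopping times with $\tau\le N\le(1+\delta)\tau+1$ if and only if $\Lambda\delta\to0$.*

In particular, when $m\to\infty$, Condition A does not suffice for the class of convex sets, even with $\theta=1$.

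**Theorem 3.** *In the setting of Example (c), let $K\ge0$ and $m\asymp\tau^{1-r}$. Then (2.3) fails for the class of closed convex sets, even for $N=\lceil\tau\rceil$.*

We do not claim that Condition S gives the largest possible $m$ for other estimators or for the smaller classes of sets.

As an application we obtain a confidence region. Let $\chi^2_m(\alpha)$ be the upper $\alpha$-point of the chi-square law with $m$ degrees of freedom.

**Corollary.** *Under K, H, S and Condition A, the region*

$$\Big\{\varphi\in(0,\infty)^m:\ \sum_i\frac{(f_N(x_i)-\varphi_i)^2}{\varphi_i}\le\sigma_N^2\chi_m^2(\alpha)\Big\}$$

*contains $(f(x_i))_{i\le m}$ with probability tending to $1-\alpha$.*

*Proof.* The event is $|T_N|^2\le\chi_m^2(\alpha)$. Apply Theorem 1 with $\Lambda=1$. ∎

## §3. Examples of stopping rules

**1. Condition A.** After enlarging the probability space, $\theta$ is a measurable function of $(U,X_1,X_2,\dots)$, where $U$ is uniform and independent of the sample [13, Ch. 6]. Let $\mathcal F_n=\sigma(U,X_1,\dots,X_n)$. Then $\theta_n=\tan E(\arctan\theta\mid\mathcal F_n)\to\theta$ almost surely. Hence A(1) holds with $\widehat N=\tau\theta_{\lceil\kappa\tau\rceil}$.

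**2. Condition A with a rate.** Suppose that $\Lambda(N/\tau-\theta)\to0$ in probability, with $\theta>0$. If $\theta$ is constant, A($\Lambda$) is immediate.

It also holds for random $\theta$ if the $N(t)$ are stopping times, $\tau(t)=t$, and $\Lambda(t)=O(\Lambda(\lambda t))$ for each $\lambda\in(0,1)$. Indeed, $\Lambda(t)\{N(\lambda t)/(\lambda t)-\theta\}\to0$ in probability for fixed $\lambda$, and hence also when $\lambda=\lambda(t)\to0$ slowly enough. Then $N(\lambda t)=o_P(t)$, and we may take $\widehat N=\lambda^{-1}\min\{N(\lambda t),\lceil\kappa t\rceil\}$.

**3. Two-stage rules.** Let $N$ be any function of the first $o(\tau)$ observations, with $N/\tau$ and $\tau/N$ bounded in probability. Then A($\Lambda$) holds for every $\Lambda$, with $\widehat N=N$ for large $t$.

**4. The fixed-width rule** (cf. [8], [12]). Let $h_n$ be as in Example (b), fix $x$ with $f(x)>0$, and put

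$$N(t)=\min\{n:\ nh_n^p\ge t(|f_n(x)|+1/n)\},\qquad \tau^{1-r}=tf(x).$$

Doob's inequality and (4.2) below, applied to the single point $x$, give

$$E\max_{n\le j\le2n}(f_j(x)-f(x))^2\le Cn^{r-1}.$$

Thus $f_n(x)\to f(x)$ almost surely. Also $N\to\infty$. The defining inequality holds at $N$ and fails at $N-1$, so $N/\tau\to1$. The same two inequalities and the maximal bound then give $N/\tau-1=O_P(\tau^{-(1-r)/2})$.

Condition S implies $m=o(\tau^{1-r})$. Therefore this rule satisfies A($\sqrt m$), and (2.3) holds for all closed convex sets, whenever S holds.

## §4. Proofs

The letters $C,c$ denote positive constants that do not depend on $t$ or on the set $A$. The Hilbert–Schmidt norm of a matrix or tensor is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $\mathbb B$ is the closed unit ball. The vector $Z\sim\Phi_m$ is independent of everything else. For closed convex $A$ put $A^\eta=A+\eta\mathbb B$ and $A^{-\eta}=\{y:y+\eta\mathbb B\subset A\}$.

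We use four known Gaussian inequalities, in which $C$ is absolute.

- **(G1)** The total variation distance between the normal law with mean $b$ and covariance $\Sigma$ and $\Phi_m$ is at most $C(|b|+\|\Sigma-I\|)$. This follows from Pinsker's inequality.
- **(G2)** (Ball [2]) $\Phi_m(A^\eta\setminus A^{-\eta})\le Cm^{1/4}\eta$ for closed convex $A$.
- **(G3)** (Nazarov [17]; see [9], [14]) For unit vectors $e_1,\dots,e_k$ and real $b_i$, increasing every $b_i$ by $\eta$ increases $P(\langle e_i,Z\rangle\le b_i\text{ for all }i)$ by at most $\eta(\sqrt{2\log k}+2)$.
- **(G4)** (Carbery and Wright [7]) If $\phi$ is a polynomial of degree at most two with $\operatorname{Var}\phi(Z)\ge1$, then $P(|\phi(Z)|\le\eta)\le C\sqrt\eta$.

### 4.1. Moments

Define independent centred vectors and their sums by

$$\xi_j=w_j\bigg(\frac{K_j(x_i,X_j)-EK_j(x_i,X_j)}{\sqrt{f(x_i)}}\bigg)_{i\le m},\qquad M_n=\sum_{j\le n}\xi_j.$$

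Since $a_j\beta_{jn}=\beta_{1n}w_j$ and $\sum_ja_j\beta_{jn}+\beta_{0n}=1$,

$$\sqrt{Q_n}\,T_n=M_n+\mu_n,\tag{4.1}$$

where the $i$th coordinate of $\mu_n$ is

$$f(x_i)^{-1/2}\Big[\sum_{j\le n}w_j\{EK_j(x_i,X_j)-f(x_i)\}+(1-a)\{K(x_i)-f(x_i)\}\Big].$$

A density with bounded second derivatives is bounded and Lipschitz. Taylor's formula gives $EK_j(x,X_j)=f(x)+O(h_j^2)$ uniformly in $x$. After a change of variables, the diagonal entries of $\operatorname{Cov}\xi_j$ are $q_j\{1+O(h_j+h_j^p)\}$. The $(i,l)$ entry for $i\neq l$ is at most $Cq_j\{R(|x_i-x_l|/h_j)+h_j^p\}$ in modulus. Hence, whenever $\inf f(x_i)>0$,

$$\begin{gathered}|\xi_j|^2\le Cq_j\omega_jh_j^{-p},\qquad\|\operatorname{Cov}\xi_j-q_jI\|\le Cq_jd_j,\\ |\mu_n|+n|\mu_n-\mu_{n-1}|\le C\sqrt m\sum_{j\le n}w_jh_j^2.\end{gathered}\tag{4.2}$$

The last bound uses $\sum_{j\le n}w_j\asymp nw_n$ and the monotonicity of $h_j$. From (2.1), uniformly in $j>n$ as $n\to\infty$,

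$$\log(Q_j/Q_n)=(1/\beta+o(1))\log(j/n).\tag{4.3}$$

**Lemma 1.** *Assume K, H and S. Put $Q=Q_{\lceil\tau\rceil}$ and fix $B>1$. Then, with nonrandom bounds,*

$$\max_{j\le B\tau}|\xi_j|^2=o(Q/m),\qquad\sum_{j\le B\tau}\|\operatorname{Cov}\xi_j-q_jI\|=o(Q),\qquad\max_{j\le B\tau}|\mu_j|=o(\sqrt Q).$$

*Uniformly in $\tau/B\le j\le B\tau$,*

$$Q_j\asymp Q,\quad q_j\asymp Q/\tau,\quad\|\operatorname{Cov}\xi_j-q_jI\|=o(q_j),\quad|\mu_j-\mu_{j-1}|=o(\sqrt Q/\tau).$$

*Proof.* Since $d_j$ is nonincreasing in $j$, (S2) implies $d_{\lceil\tau/B\rceil}\to0$. The rest follows from (2.1), (4.2), (4.3) and Condition S. ∎

*Verification of the examples.* Condition K gives $R(z)\le C\min\{1,z^{-2}\}$.

(a) Here $\omega_j$ is bounded, $q_jh_j^{-p}/Q_j\to0$, $d_j\to0$ and $Q_n\to\infty$. This gives (S1) and (S2), while (S3) is (H5).

(b) Here $\omega_j\le Cm$, $d_j\le Cm^3h_j$, $w_j\asymp j^{a-1}$ and $Q_n\asymp n^{2a+r-1}$. Each expression in S is therefore $O(m^3n^{-c})$ for some $c=c(a,r,p)>0$.

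(c) We have seen that (S1) forces $m=o(n^{1-r})$. Now let $m=O(n^{1-r})$. Here $w_j=1$ and $Q_n\asymp n^{1+r}$. Comparing volumes gives $\omega_j\le C(1+mh_j^p)$, and shows that at most $Cm^2h_j^p$ pairs contribute to $d_j$. The three expressions in S are therefore

$$O(mn^{r-1}),\qquad O(\sqrt m\,n^{-r/p}+mn^{-r/2}),\qquad O\Big(n^{-r}\sum_{j\le n}j^{-2r/p}\Big).$$

The last two tend to zero by the choice of $r$. The first does so when $m=o(n^{1-r})$. ∎

We also need a bound for quadratic forms. Let $Y=\sum_j\zeta_j$ be a finite sum of independent centred vectors in $\mathbb R^m$ with $|\zeta_j|\le\varepsilon$ and $\operatorname{Cov}Y=\Sigma$. For symmetric $D$, the variables $\langle\zeta_j,D\zeta_l\rangle$, $j\le l$, are uncorrelated. Therefore

$$\operatorname{Var}\langle Y,DY\rangle\le(2\|\Sigma\|_{\rm op}^2+\varepsilon^2\|\Sigma\|_{\rm op})\|D\|^2.\tag{4.4}$$

The same computation applies if one further summand is Gaussian.

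### 4.2. A central limit theorem in growing dimension

**Lemma 2.** *For $Y=\sum_j\zeta_j$ as above, with an absolute constant $C$:*

1. *the law of $(Y+Z)/\sqrt2$ is within $C(\varepsilon\sqrt m+\|\Sigma-I\|)$ of $\Phi_m$ in total variation;*
2. *$|P(Y\in A)-\Phi_m(A)|\le C\{(\varepsilon\sqrt m)^{1/3}+\|\Sigma-I\|\}$ for every closed convex $A$.*

The first expansion in the proof, and its use to bound the Fisher information, follow Bonis [6]. We carry the expansion one order further, and then remove the smoothing by convexity.

*Proof.* We may assume that $\varepsilon\sqrt m$ and $\|\Sigma-I\|$ are below a small absolute constant. Replacing $\zeta_j$ by $\Sigma^{-1/2}\zeta_j$ and using (G1), we may also assume $\Sigma=I$.

For $\varepsilon\le s\le2$, let $p_s$ be the density of $Y_s=Y+\sqrt sZ$, and put

$$u_s(y)=\nabla\log p_s(y)+\frac y{1+s},\qquad \mathcal I(s)=E|u_s|^2.$$

Inside expectations, $u_s$ and its derivatives are evaluated at $Y_s$. Since $Y$ is bounded, $p_s$ has Gaussian tails and the derivatives of $\log p_s$ grow at most linearly. This justifies the integrations by parts below.

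*Step 1. Two expansions.* Let $g$ be a smooth vector field with compact support, and put $\bar g(y)=Eg(y+\sqrt sZ)$. Then $\bar g$ is entire, and Parseval's identity for Hermite polynomials gives

$$\sum_{l\ge0}\frac{s^l}{l!}\|\nabla^l\bar g(y)\|^2=E|g(y+\sqrt sZ)|^2.\tag{4.5}$$

This also ensures absolute convergence of the series that follow. Integration by parts gives

$$(1+s)E\langle u_s,g(Y_s)\rangle=E\{\langle Y,\bar g(Y)\rangle-\operatorname{div}\bar g(Y)\}.$$

Let $(\zeta_j')$ be an independent copy of $(\zeta_j)$, and put $\Delta_j=\zeta_j'-\zeta_j$. Exchanging $\zeta_j$ and $\zeta'_j$ shows that $E\langle\Delta_j,\bar g(Y)+\bar g(Y+\Delta_j)\rangle=0$. Expand at $Y$ and sum over $j$ to get

$$(1+s)E\langle u_s,g(Y_s)\rangle=\sum_{l\ge1}\frac1{l!}E\langle U_l,\nabla^l\bar g(Y)\rangle,\tag{4.6}$$

where $U_1=\frac12\sum_j\Delta_j^{\otimes2}-I$ and $U_l=\frac12\sum_j\Delta_j^{\otimes(l+1)}$ for $l\ge2$. Note that $EU_1=0$ and $EU_2=0$.

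Put $\Theta_j=(\zeta_j')^{\otimes2}-\zeta_j^{\otimes2}$, so that $\|\Theta_j\|\le2\varepsilon|\Delta_j|$. Integrating out the copies and then using the same exchange,

$$E\langle U_1,\nabla\bar g(Y)\rangle=-\tfrac12\sum_jE\langle\Theta_j,\nabla\bar g(Y)\rangle=\tfrac14\sum_jE\langle\Theta_j,\nabla\bar g(Y+\Delta_j)-\nabla\bar g(Y)\rangle.$$

Hence (4.6) remains true with $U_l$ replaced by

$$U_1'=0,\qquad U_l'=U_l+\frac l4\sum_j\Theta_j\otimes\Delta_j^{\otimes(l-1)}\quad(l\ge2).$$

Here $EU_2'=\Gamma:=\sum_jE\zeta_j^{\otimes3}$.

*Step 2. Bounds in $L^2$.* Each of the tensors $U=U_1+I,\ U_l,\ U'_l$ has the form $\sum_jR_j\otimes\Delta_j$, with independent terms and $\|R_j\|\le l(2\varepsilon)^{l-1}|\Delta_j|$. The $m$ coordinates of $(\Delta_j/\sqrt2)_j$ are orthonormal in $\bigoplus_jL^2(P)$. Independence and Bessel's inequality therefore give

$$E\|U-EU\|^2\le2l^2(2\varepsilon)^{2l}m,\qquad\|EU\|^2\le2\sum_jE\|R_j\|^2\le4l^2(2\varepsilon)^{2l-2}m.$$

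We use the bound on the mean only for $l\ge3$. Apply the Cauchy–Schwarz inequality to (4.6), use (4.5), and take the supremum over $g$ with $E|g(Y_s)|^2\le1$. This yields

$$\mathcal I(s)\le\sum_{l\ge1}\frac{E\|U_l\|^2}{l!\,s^l}\le Cm\Big(\frac{\varepsilon^2}s+\frac{\varepsilon^4}{s^3}\Big)\le\frac{C\varepsilon^2m}s.\tag{4.7}$$

For a matrix $D$ write $\Gamma[D]=\sum_jE\zeta_j\langle\zeta_j,D\zeta_j\rangle$. In the expansion with $U_l'$, the mean of $U_2'$ contributes $\frac12E\langle\Gamma[\nabla^2p_s/p_s],g\rangle(Y_s)$. Treating the remaining terms as before, we obtain

$$(1+s)u_s=\tfrac12\Gamma[\nabla^2p_s/p_s]+r_s,\qquad E|r_s(Y_s)|^2\le C\varepsilon^4m/s^3.\tag{4.8}$$

The Fisher information $\mathcal J(s)=E|\nabla\log p_s(Y_s)|^2$ equals $\mathcal I(s)+m/(1+s)$. It satisfies the classical identity $\mathcal J'(s)=-E\|\nabla^2\log p_s(Y_s)\|^2$ (see [19]). Since $E\operatorname{tr}\nabla^2\log p_s(Y_s)=-\mathcal J(s)$, it follows that

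$$E\|\nabla u_s\|^2=-\mathcal I'(s)-\frac{2\mathcal I(s)}{1+s}\le-\mathcal I'(s).$$

By (4.7) and the mean value theorem, for each $i\ge0$ with $2^i\varepsilon\le1$ there is $s_i\in[2^i\varepsilon,2^{i+1}\varepsilon]$ such that

$$E\|\nabla u_{s_i}\|^2\le C\varepsilon^2m/s_i^2.\tag{4.9}$$

*Step 3. Total variation.* Bessel's inequality for the coordinates of $(\zeta_j)_j$ gives $\|\Gamma\|\le\varepsilon\sqrt m$ and $|\Gamma[D]|\le\varepsilon\|D\|$. We have

$$\frac{\nabla^2p_s}{p_s}=\frac{y^{\otimes2}-(1+s)I}{(1+s)^2}+\nabla u_s-\frac{u_s\otimes y+y\otimes u_s}{1+s}+u_s^{\otimes2}.$$

Applying (4.4) to each coordinate gives $E|\Gamma[Y_s^{\otimes2}-(1+s)I]|^2\le C\|\Gamma\|^2$. Thus (4.8) implies

$$E|u_s|\le C\varepsilon\sqrt m+C\varepsilon\{E\|\nabla u_s\|+E(|Y_s||u_s|)+\mathcal I(s)\}+C\varepsilon^2\sqrt m\,s^{-3/2}.$$

By (4.4) again, $E(|Y_s|-\sqrt{(1+s)m})^2\le m^{-1}\operatorname{Var}|Y_s|^2\le C$. Hence

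$$E(|Y_s||u_s|)\le\sqrt{3m}\,E|u_s|+C\sqrt{\mathcal I(s)}.$$

As $\varepsilon\sqrt m$ is small, the resulting multiple of $E|u_s|$ can be moved to the left. With (4.7) and (4.9) we get

$$E|u_{s_i}|\le C\varepsilon\sqrt m\,(1+\varepsilon s_i^{-3/2}).\tag{4.10}$$

Let $F_s$ be the density of $Y_s/\sqrt{1+s}$ with respect to $\Phi_m$, and let $F_\infty=1$. Then $\int|\nabla F_s|\,d\Phi_m=\sqrt{1+s}\,E|u_s|$. For $s\le s'\le\infty$,

$$F_{s'}(y)=EF_s(y\cos\vartheta+Z\sin\vartheta),\qquad\cos^2\vartheta=\frac{1+s}{1+s'}.$$

Differentiate in the angle and use the rotation invariance of a pair of independent standard normal vectors, as in Ledoux [15]. This gives

$$\int|F_{s'}-F_s|\,d\Phi_m\le\vartheta\int|\nabla F_s|\,d\Phi_m.$$

Apply this to each pair $(s_i,s_{i+1})$, taking $\infty$ as the successor of the last $s_i$. In every case $\vartheta\le C\sqrt{s_i}$, so

$$\int|F_{s_0}-1|\,d\Phi_m\le C\varepsilon\sqrt m\sum_i\Big(\sqrt{s_i}+\frac\varepsilon{s_i}\Big)\le C\varepsilon\sqrt m.\tag{4.11}$$

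Adding independent noise does not increase total variation distance, so assertion 1 follows.

*Step 4. Removing the smoothing.* Let $s=s_0\in[\varepsilon,2\varepsilon]$ and $V=Y_s/(1+s)$. By (4.11) and (G1), the laws of $Y_s$ and $V$ are both within $C\varepsilon\sqrt m$ of $\Phi_m$ in total variation. Let $A$ be nonempty. For $y\notin A$, let $e(y)$ be the unit vector pointing to $y$ from its nearest point in $A$, and put $e=0$ on $A$.

If $Y\notin A$ and $Y_s\in A^{-\eta}$, then $\langle e(Y),\sqrt sZ\rangle\le-\eta$. Hence

$$P(Y\in A)\ge P(Y_s\in A^{-\eta})-s/\eta^2.$$

For the opposite bound, differentiation of $p_s$ gives Tweedie's formulas

$$E(Y\mid Y_s)=V+su_s,\qquad\operatorname{Cov}(Y\mid Y_s)=\frac s{1+s}I+s^2\nabla u_s.$$

By (4.7) and (4.9),

$$E\langle e(V),V-Y\rangle^2\le s+s^2E\|\nabla u_s\|+s^2\mathcal I(s)\le C\varepsilon.$$

If $Y\in A$ and $V\notin A^\eta$, then $\langle e(V),V-Y\rangle\ge\eta$. Hence

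$$P(Y\in A)\le P(V\in A^\eta)+C\varepsilon/\eta^2.$$

By (G2), the total error is at most $C(m^{1/4}\eta+\varepsilon/\eta^2+\varepsilon\sqrt m)$. Take $\eta=\varepsilon^{1/3}m^{-1/12}$. ∎

### 4.3. Random indices

In this subsection Conditions K, H and S are assumed, and $B>1$ is fixed. We first treat an index determined by an initial part of the sample.

**Lemma 3.** *Let $\kappa>0$ satisfy $\rho_0:=2(\kappa B)^{1/\beta}\le1/4$, and put $n_0=\lceil\kappa\tau\rceil$. If $\nu=\nu(t)$ is an $\mathcal F_{n_0}$-measurable integer in $[\tau/B,B\tau]$, then*

$$\limsup_{t\to\infty}\ \sup_{A\text{ closed convex}}|P(T_\nu\in A)-\Phi_m(A)|\le5\sqrt{\rho_0}.$$

*Proof.* For $n\in[\tau/B,B\tau]$ put $\rho(n)=Q_{n_0}/Q_n$. By (4.3), $\rho(n)\le\rho_0$ for large $t$. Write

$$T_n=\sqrt{\rho(n)}\,V+\sqrt{1-\rho(n)}\,V_n'+\frac{\mu_n}{\sqrt{Q_n}},\qquad V=\frac{M_{n_0}}{\sqrt{Q_{n_0}}},\quad V_n'=\frac{M_n-M_{n_0}}{\sqrt{Q_n-Q_{n_0}}}.$$

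By Lemma 1, the bounds of Lemma 2 tend to zero for $V$ and, uniformly in $n$, for $V_n'$.

Put $\psi_\rho(y)=P(\sqrt\rho\,y+\sqrt{1-\rho}\,Z\in A)$. Since $V_n'$ is independent of $\mathcal F_{n_0}$, Lemma 2(2) and (G1) give, uniformly in $A$,

$$P(T_\nu\in A)=E\psi_{\rho(\nu)}(V)+o(1).$$

Let $\Psi=\sup_{\rho\le2\rho_0}|\psi_\rho-\Phi_m(A)|$, so that $0\le\Psi\le1$. By Mehler's formula, $\psi_\rho=\sum_l\rho^{l/2}G_l$, where $G_l$ is the Hermite component of $1_A$ of degree $l$. Hence

$$\int\Psi\,d\Phi_m\le\sum_{l\ge1}(2\rho_0)^{l/2}\le5\sqrt{\rho_0}.$$

Finally, $\psi_\rho(y)=E\psi_{2\rho}((y+Z)/\sqrt2)$. By Lemma 2(1),

$$E|\psi_{\rho(\nu)}(V)-\Phi_m(A)|\le E\Psi((V+Z)/\sqrt2)\le5\sqrt{\rho_0}+o(1).\qquad∎$$

The next lemma takes the place of Anscombe's condition.

**Lemma 4.** *Let $L=L(t)$ be positive integers with $\Lambda L/\tau\to0$. Let $\nu$ be a stopping time such that $\nu$ and $\nu'=\nu+L$ lie in $[\tau/B,B\tau]$. For each $A\in\mathcal C$ there are nonrandom closed convex sets $A_-\subset A\subset A_+$ such that, uniformly in $A$, we have $\Phi_m(A_+\setminus A_-)\to0$ and*

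$$\begin{aligned}P(T_\nu\notin A_+,\ T_j\in A\text{ for some }j\in[\nu,\nu'])&\to0,\\ P(T_{\nu'}\in A_-,\ T_j\notin A\text{ for some }j\in[\nu,\nu'])&\to0.\end{aligned}\tag{4.12}$$

*Proof.* We may assume $A\ne\emptyset,\mathbb R^m$. Put $\delta=L/\tau$. By (4.3), $\sqrt{Q_{\nu'}/Q_\nu}\le1+v$ with $v=C\delta$.

*The first class.* Write $A=\{\phi\le b\}$, where

$$\phi(y)=\langle y,Dy\rangle-\operatorname{tr}D+\langle z,y\rangle,\qquad\|D\|^2+|z|^2=1.$$

Put $W_j=M_j/\sqrt Q$ and $H_j=\langle W_j,DW_j\rangle-E\langle W_j,DW_j\rangle$. By Lemma 1, uniformly in $\phi$ and in $j\in[\tau/B,B\tau]$,

$$\phi(T_j)=\frac Q{Q_j}H_j+\Big(\frac Q{Q_j}\Big)^{1/2}\langle z,W_j\rangle+o(1)(1+|DW_j|).$$

The sequences $H_j$, $\langle z,W_j\rangle$ and $DW_j$ are martingales. By (4.4) and Doob's inequality, the maxima of their moduli over $j\le B\tau$ have bounded second moments.

For $j\in[\tau/B,B\tau]$, the $j$th increments of the first two martingales have conditional variance at most $C(1+|DW_{j-1}|^2)/\tau$. Their oscillations on $[\nu,\nu']$ therefore have second moment $O(\delta)$. Thus the oscillation of $\phi(T_j)$ on $[\nu,\nu']$ tends to zero in $L^2$, uniformly in $\phi$.

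Take $A_\pm=\{\phi\le b\pm\eta\}$ with $\eta\to0$ slowly enough. Then (4.12) holds. Since $\operatorname{Var}\phi(Z)\ge1$, (G4) gives $\Phi_m(A_+\setminus A_-)\to0$.

*The second class.* Put $\eta=(\delta/\Lambda)^{1/4}$, so that $\eta\sqrt\Lambda\to0$ and $\delta/\eta^2\to0$. We first construct $A_\pm$ with $\Phi_m(A_+\setminus A_-)\to0$ and

$$sA+\eta\mathbb B\subset A_+,\qquad sA_-+\eta\mathbb B\subset A\qquad(1\le s\le1+v).\tag{4.13}$$

If $\Lambda=\sqrt m$, take the convex sets

$$A_+=\Big(\overline{\textstyle\bigcup_ssA}\Big)^\eta,\qquad A_-=\bigcap_ss^{-1}A^{-\eta},$$

with $s$ ranging over $[1,1+v]$. A ray from the origin meets a convex set in an interval. On each ray, the union or intersection over $s$ changes this interval by length at most $v$ on the scale $\log|y|$. The variable $\log|Z|$ is independent of $Z/|Z|$, and by Stirling's formula its density is at most $\sqrt m$. Together with (G2), this gives

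$$\Phi_m(A_+\setminus A_-)\le C(v\sqrt m+\eta m^{1/4})\to0.$$

If $\Lambda=1+\log k$, write $A=\{y:\langle e_i,y\rangle\le b_i,\ i\le k\}$ with unit vectors $e_i$. Define $A_\pm$ by replacing $b_i$ with $b_i\pm(v|b_i|+\eta)$. Then (4.13) holds. The event $\max_i|\langle e_i,Z\rangle|\le v^{-1/2}$ fails with probability at most $C\sqrt{v\Lambda}$. On this event, for large $t$, a constraint with $|b_i|>2v^{-1/2}$ holds for $A_+$ exactly when it holds for $A_-$. The other constraints have moved by at most $2\sqrt v+\eta$. By (G3),

$$\Phi_m(A_+\setminus A_-)\le C(\sqrt v+\eta)\sqrt\Lambda\to0.$$

It remains to deduce (4.12) from (4.13). Put $S_j=\sqrt{Q_j}\,T_j$. Let $J\in[\nu,\nu']$ be a stopping time and $e$ an $\mathcal F_J$-measurable unit vector. By (4.1), Lemma 1 and Doob's inequality,

$$P\Big(\max_{J\le j\le\nu'}|\langle e,S_j-S_J\rangle|\ge\eta\sqrt{Q_\nu}\Big)\le C\delta/\eta^2\to0.\tag{4.14}$$

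Suppose that $T_\nu\notin A_+$. Let $e$ point to $T_\nu$ from its nearest point in $A_+$. If $T_j\in A$ with $j\in[\nu,\nu']$, then $S_j/\sqrt{Q_\nu}+\eta e\in A_+$ by (4.13). Hence $\langle e,S_j-S_\nu\rangle\le-\eta\sqrt{Q_\nu}$, and (4.14) gives the first line of (4.12).

For the second line, let $J$ be the first $j\in[\nu,\nu']$ with $T_j\notin A$, or $\nu'$ if there is none. When $T_J\notin A$, let $e$ point to $T_J$ from its nearest point in $A$. If also $T_{\nu'}\in A_-$, then $S_{\nu'}/\sqrt{Q_J}+\eta e\in A$. Hence $\langle e,S_{\nu'}-S_J\rangle\le-\eta\sqrt{Q_\nu}$, and (4.14) applies again. ∎

**Proof of Theorem 1.** Let $\alpha>0$. Choose $B$ with $\limsup P(N\notin[2\tau/B,B\tau/2])\le\alpha$. Then choose $\kappa$ so small that Lemma 3 applies with $5\sqrt{\rho_0}\le\alpha$.

We have $\Lambda\le\sqrt m=o(\tau)$. So by (2.2) there are integers $L\ge3$ with $\Lambda L/\tau\to0$ and $P(|N-\widehat N|>L/3)\to0$. Let $\nu$ be the integer in $[\tau/B,B\tau-L]$ nearest to $\lfloor\widehat N-L/3\rfloor$, and let $\nu'=\nu+L$. Both are $\mathcal F_{n_0}$-measurable and at least $n_0$, so they are stopping times. Moreover $\nu\le N\le\nu'$ outside an event of probability at most $\alpha+o(1)$.

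Lemma 4 now gives, uniformly in $A\in\mathcal C$,

$$P(T_{\nu'}\in A_-)-\alpha-o(1)\le P(T_N\in A)\le P(T_\nu\in A_+)+\alpha+o(1).$$

Apply Lemma 3 to $\nu$ and $\nu'$. Since $\Phi_m(A_+\setminus A_-)\to0$, the upper limit in (2.3) is at most $2\alpha$. ∎

### 4.4. Sharpness

**Proof of Theorem 2.** If $\Lambda\delta\to0$, apply Theorem 1 with $\widehat N=\tau$.

Otherwise, restrict to a sequence $t\to\infty$ along which $\Lambda\delta\ge2c_2>0$ and $\Lambda$ converges in $[1,\infty]$. Off this sequence put $N=\lceil\tau\rceil$. Let $n=\lceil\tau\rceil$ and $n'=n+\lfloor c_2\tau/\Lambda\rfloor$. Given $A\in\mathcal C$, stop at $n$ if $T_n\notin A$, and at $n'$ otherwise. Theorem 1 for the nonrandom index $n$ gives

$$P(T_N\in A)=\Phi_m(A)-P(T_n\in A,\ T_{n'}\notin A)+o(1).$$

It suffices to find sets $A$ for which the last probability stays away from zero.

If $\Lambda$ has a finite limit, take $A=\{y_1\le0\}$. By Lindeberg's theorem and (4.3), the first coordinates of $T_n$ and $T_{n'}$ converge jointly to a normal pair with correlation in $(0,1)$. This settles that case.

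Now let $\Lambda\to\infty$, so that $\mathcal C$ is the second class and $m\to\infty$. Put $v=Q_{n'}/Q_n-1$. Then $v\asymp1/\Lambda$ and $vm\to\infty$. Lemma 1 and (4.4) give

$$|T_n|=\sqrt m+O_P(1),\quad|T_{n'}|=\sqrt m+O_P(1),\quad|M_{n'}-M_n|^2/Q_n=vm(1+o_P(1)).$$

By (4.1), it follows that $|T_{n'}-T_n|^2=vm(1+o_P(1))$. So, with probability at least $1/2$, the pair $(y,y')=(T_n,T_{n'})$ and the cosine $\varrho$ of its angle satisfy

$$\big||y|-\sqrt m\big|\le C,\qquad\big||y'|-\sqrt m\big|\le C,\qquad c\le\Lambda(1-\varrho)\le C.\tag{4.15}$$

We use a random polyhedron of the kind introduced by Nazarov [17]. Put $u=\sqrt\Lambda$ and $k_0=\lfloor1/\Phi_1((u,\infty))\rfloor$. Then $k_0\le e^{\Lambda-1}\le k$ for large $t$. For independent standard normal vectors $Z_1,\dots,Z_{k_0}$, independent of the sample, let

$$A=\{y:\langle Z_i,y\rangle\le u\sqrt m,\ i\le k_0\}.$$

Fix $(y,y')$ satisfying (4.15). Because $u^2\le\sqrt m$, both $u_1=u\sqrt m/|y|$ and $u_2=u\sqrt m/|y'|$ equal $u+O(1/u)$. Let $(G,G')$ be a standard normal pair with correlation $\varrho$. Then

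$$\pi_1:=P(G>u_1)\le C/k_0,\qquad P(u_1-1/u\le G\le u_1)\ge c/k_0.$$

Given $G$ in the latter interval, $G'$ has mean $u_2+O(1/u)$ and standard deviation of order $1/u$. Hence $\pi_2:=P(G\le u_1,\ G'>u_2)\ge c/k_0$. It follows that

$$P(y\in A,\ y'\notin A)=(1-\pi_1)^{k_0}-(1-\pi_1-\pi_2)^{k_0}\ge(1-\pi_1)^{k_0}(1-e^{-k_0\pi_2})\ge c.$$

By Fubini's theorem, some realization $A\in\mathcal C$ satisfies $P(T_n\in A,\ T_{n'}\notin A)\ge c/2$. ∎

**Proof of Theorem 3.** Put $n=\lceil\tau\rceil$, $\zeta_j=\xi_j/\sqrt{Q_n}$ and $Y=\sum_{j\le n}\zeta_j$, with covariance $\Sigma$. Superscripts denote coordinates. By (4.2) and the verification of Example (c),

$$|\zeta_j|^2\le C/m,\qquad\|\Sigma-I\|\to0,\qquad\sum_j\|\operatorname{Cov}\zeta_j\|_{\rm op}\le C,$$

and the nonrandom vector $T_n-Y$ has norm tending to zero.

Suppose that (2.3) holds for all closed convex sets. By (G1), it also holds with $Y$ in place of $T_n$. The function $y^2-1+\sin y$ is convex and has mean zero under $\Phi_1$. The ordinary central limit theorem under $\Phi_m$ therefore shows that

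$$W=m^{-1/2}\sum_i\{(Y^i)^2-1+\sin Y^i\}$$

converges in law to a centred normal variable.

By (4.4), $\operatorname{Var}|Y|^2\le Cm$. The Efron–Stein inequality and Taylor's formula at $Y-\zeta_j$ give

$$\operatorname{Var}\sum_i\sin Y^i\le2\sum_j\big(m\|\operatorname{Cov}\zeta_j\|_{\rm op}+E|\zeta_j|^4\big)\le Cm.$$

So $W$ is tight and has bounded variance. It is therefore uniformly integrable, and $EW\to0$.

On the other hand, the third central moment of $K_j(x_i,X_j)$ is $h_j^{-2p}\{f(x_i)\int K^3+O(h_j)\}$, and $\int K^3>0$. Thus, uniformly in $i$, the sum $\lambda_i=\sum_jE(\zeta_j^i)^3$ is positive and of exact order $n^{(r-1)/2}\asymp m^{-1/2}$. Expanding the characteristic function of each summand gives

$$E\exp(\sqrt{-1}\,Y^i)=\exp\{-\Sigma_{ii}/2-\sqrt{-1}\,\lambda_i/6+O(1/m)\}.$$

Hence $E\sin Y^i\le-cm^{-1/2}$ for large $t$. Also $m^{-1/2}|\operatorname{tr}\Sigma-m|\le\|\Sigma-I\|\to0$. So $EW\le-c+o(1)$, a contradiction. ∎
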